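# ANALYSIS OF THE RATIO RULE FOR SCHEDULING $m$ UNRELATED PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

A set of jobs is to be divided among $m\ge2$ unrelated parallel machines so that the makespan is as small as possible. A *ratio schedule* gives each machine a positive weight and puts each job where weight times processing time is least. It is shown that the best ratio schedule is within a factor $(1+\sqrt{4m-3})/2$ of optimal, and that this factor is the best possible. For $m=2$ it is the golden ratio bound of Potts. If $k$ jobs on each machine may break the rule, the exact worst-case factor is $\varrho=(1+\sqrt{1+4(m-1)/(k+1)})/2$. If only $k$ jobs in total may break it, the factor is still $\varrho$ for $m=2$, and it lies between $\varrho$ and $\varrho+1/2$ for every $m$. For integer data, a ratio schedule meeting the first bound is found in polynomial time by means of a recent algorithm for mean-payoff games.

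## 1. Introduction

We are given jobs $1,\dots,n$ and machines $1,\dots,m$, where $m\ge2$. Job $j$ takes time $p_{ij}>0$ on machine $i$. A *schedule* $\sigma$ assigns each job $j$ to a machine $\sigma(j)$. The *load* $L_i$ of machine $i$ is the total processing time of its jobs, and the *makespan* is the largest load. We write $C^*_{\max}$ for the least makespan, and $C^{\rm LP}_{\max}$ for the least makespan when jobs may be divided fractionally among the machines.

For two machines, Potts [13] orders the jobs by the ratios $p_{1j}/p_{2j}$ and cuts the list at the best place. He proves that this has a worst-case performance ratio of $(1+\sqrt5)/2$, a value obtained earlier by Ibarra and Kim [4] for a similar heuristic. By fixing one job and cutting again, he reduces the ratio to $3/2$. For $m\ge3$, his heuristic LPE follows the linear programming solution on all but at most $m-1$ jobs, places those by enumeration, and has ratio 2.

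The ordering rule has a natural form for any $m$. Given positive weights $w_1,\dots,w_m$, say that job $j$ *prefers* machine $i$ if $w_ip_{ij}=\min_l w_lp_{lj}$. A job that is assigned to a machine it does not prefer is an *exception*. A schedule that has no exceptions for some choice of weights is a *ratio schedule*. Potts's two heuristics for $m=2$ make no exception and at most one exception, respectively. By complementary slackness, LPE makes at most $m-1$. We ask what replaces the golden ratio for $m$ machines, and how much is gained from each exception.

Ratio schedules are familiar under other names. They solve the surrogate relaxation used by van de Velde [16], and in the division of chores they are the fractionally Pareto optimal allocations (see [10]). Equal weights give a performance ratio of $m$ [12]. We know of no earlier worst-case analysis of the best weights for $m\ge3$. The polynomial algorithms of Lenstra et al. [9] and of Shchepin and Vakhania [15] have ratios 2 and $2-1/m$, but they first delete long processing times, and their output need not be a ratio schedule. Our subject is the quality of the schedules that weights can describe, and we do not improve these guarantees for unrestricted schedules.

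Let $C^{\rm R}_{\max}$ be the least makespan of a ratio schedule. Let $C^{{\rm M}k}_{\max}$ be the least makespan of a schedule that, for some weights, has at most $k$ exceptions on each machine. Define $C^{{\rm T}k}_{\max}$ likewise for at most $k$ exceptions in total. Put

$$\mu=\frac{m-1}{k+1},\qquad \varrho(m,k)=\frac{1+\sqrt{1+4\mu}}2,$$

so that $\varrho(\varrho-1)=\mu$.

Section 2 shows that the worst-case value of $C^{{\rm M}k}_{\max}/C^*_{\max}$ is exactly $\varrho(m,k)$. In particular, that of $C^{\rm R}_{\max}/C^*_{\max}$ is $(1+\sqrt{4m-3})/2$. The same constant is known for a different class, the jump-optimal schedules on uniform machines [2, 14]. Section 3 shows that the worst-case ratio with $k$ exceptions in total exceeds $\varrho(m,k)$ by less than $1/2$, and Section 4 shows that it equals $\varrho(m,k)$ when $m=2$. Section 5 deals with finding the weights, and Section 6 contains some final comments.

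Our upper bounds for general $m$ apply the lemma of Knaster, Kuratowski and Mazurkiewicz [8] to the space of weights. This device is taken from the work of Igarashi and Meunier [5] and Mahara [10] on fair division. Rounding along a forest and fixing the longest jobs are standard ideas [9].

## 2. The weighted ratio rule

A *cycle* is a sequence $i_1,j_1,\dots,i_\ell,j_\ell$ of $\ell\ge2$ distinct machines and $\ell$ distinct jobs. Its *sum* in an $m\times n$ matrix $e$ is $\sum_t(e_{i_tj_t}-e_{i_{t+1}j_t})$, where $i_{\ell+1}=i_1$. The usual criterion for solving difference constraints gives the following.

**Lemma 1.** *Let $\sigma$ be a schedule and $J$ a set of jobs. The system*

$$x_{\sigma(j)}+e_{\sigma(j)j}\le x_i+e_{ij}\qquad(j\in J,\ i\ne\sigma(j))$$

*is solvable if and only if every cycle with $j_t\in J$ and $\sigma(j_t)=i_t$ for all $t$ has sum at most zero. It is solvable with strict inequalities if and only if all these sums are negative.*

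With $e_{ij}=\ln p_{ij}$ and $x_i=\ln w_i$, the system says that $J$ contains no exception. By the lemma, the existence of such weights is preserved when we pass to a positive limit of the processing times.

Call the data *generic* if the numbers $\ln p_{ij}$ are linearly independent over the rationals. Any data can be approached from below by generic data, and there are only finitely many pairs $(\sigma,J)$. It therefore suffices to prove the upper bounds of this section and the next for generic data.

For given weights, let $F$ be the bipartite graph that joins each job to the machines it prefers. A cycle of $F$ has sum zero in $(\ln p_{ij})$, so for generic data $F$ is a forest. We shall choose one machine as the *root* of each component. Every job then has a parent machine. A root is the parent of all the jobs that prefer it. Any other machine is the parent of all but one of the jobs that prefer it, the remaining one being its own parent.

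Let $\Delta=\{s\in\mathbb R^m: s\ge0,\ \sum_i s_i=1\}$. We use the KKM lemma [8] in the following form: *if $A_1,\dots,A_m$ are closed subsets of $\Delta$, and every $s\in\Delta$ lies in some $A_i$ with $s_i>0$, then the sets $A_i$ have a common point.*

The main estimate allows machine $i$ to carry an initial load $f_i\ge0$, which is counted in $L_i$.

**Lemma 2.** *Suppose that some fractional assignment of the jobs has all loads at most $C$, and that $\min_i p_{ij}\le D$ for every job $j$. Then some ratio schedule has makespan at most*

$$\frac{C+\sqrt{C^2+4(m-1)CD}}{2}.$$

**Proof.** Assume that the data are generic, and let $Z$ be the least makespan of a ratio schedule. We may suppose that $Z>C$.

For $s\in\Delta$, say that job $j$ prefers machine $i$ if $s_i/p_{ij}=\max_l s_l/p_{lj}$. In the interior of $\Delta$ this is preference for the weights $w_i=1/s_i$. Define

$$A_i=\Big\{s\in\Delta:\ f_i+\sum_{j\text{ prefers }i}p_{ij}\ge Z\Big\}.$$

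Each $A_i$ is a finite union of closed sets. By the definition of $Z$, the sets $A_i$ cover the interior of $\Delta$, and hence all of $\Delta$. If $s\in A_i$, then some job prefers $i$, because $f_i\le C<Z$, and so $s_i>0$. The KKM lemma now gives a common point $s$, all of whose coordinates are positive. Put $w_i=1/s_i$.

Let $r$ be a machine of largest weight, and choose the roots of $F$ so that $r$ is among them. Assign every job to its parent. Every job satisfies $\min_i w_ip_{ij}\le w_rD$, so the resulting loads satisfy

$$w_rL_r\ge w_rZ,\qquad w_iL_i\ge w_iZ-w_rD\quad(i\ne r).\tag{1}$$

Since $L_i\ge0$ and $C<Z$, it follows that

$$w_iL_i\ge\frac CZ\,w_iL_i\ge w_iC-\frac{w_rCD}{Z}\qquad(i\ne r).\tag{2}$$

Each job is on a machine that it prefers. The schedule therefore minimizes $\sum_i w_iL_i$ over all fractional assignments, and

$$\sum_i w_iL_i\le C\sum_i w_i.\tag{3}$$

Substituting (2) and the first inequality of (1) into (3) gives $w_r(Z-C)\le(m-1)w_rCD/Z$. Thus $Z(Z-C)\le(m-1)CD$, which is the stated bound. □

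**Theorem 1.** *For $m\ge2$ and $k\ge0$, we have $C^{{\rm M}k}_{\max}/C^*_{\max}\le\varrho(m,k)$. In particular,*

$$C^{\rm R}_{\max}/C^*_{\max}\le\frac{1+\sqrt{4m-3}}2 .$$

*These bounds are the best possible for every $m$ and $k$.*

**Proof.** Write $K=k+1$ and $\varrho=\varrho(m,k)$. In an optimal schedule, fix the $k$ longest jobs on each machine, or all of its jobs if it has fewer than $k$. Treat the fixed jobs as initial loads. Every other job takes at most $C^*_{\max}/K$ on its machine. Lemma 2 with $C=C^*_{\max}$ and $D=C^*_{\max}/K$ gives a schedule of makespan at most $\varrho C^*_{\max}$, in which only fixed jobs can be exceptions.

For the lower bound, take an integer $N>k$ and the following jobs.

| | number of jobs | time on machine 1 | time on each other machine |
|---|---|---|---|
| large | $K$ | $1/K$ | $\varrho$ |
| small | $(m-1)N$ | $1/(K\varrho(N+1))$ | $1/N$ |

Putting the large jobs on machine 1 and $N$ small jobs on each other machine shows that $C^*_{\max}\le1$.

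Consider a schedule of makespan less than $\varrho$, together with weights for which it has at most $k$ exceptions on each machine. All $K$ large jobs are on machine 1, and one of them is not an exception. Hence $w_1\le K\varrho w_i$ for $i\ge2$. Every small job then satisfies $w_1p_{1j}\le w_i/(N+1)<w_ip_{ij}$, so it is an exception unless it is on machine 1. Consequently,

$$L_1\ge1+\frac{(m-1)(N-k)}{K\varrho(N+1)}.$$

As $N\to\infty$, the right-hand side tends to $1+\mu/\varrho=\varrho$. □

For $k=0$, Lemma 2 gives the stronger statement

$$C^{\rm R}_{\max}\le\varrho(m,0)\,\max\Big\{C^{\rm LP}_{\max},\ \max_j\min_i p_{ij}\Big\}.\tag{4}$$

This also bounds the gap between $C^*_{\max}$ and the larger of its two standard lower bounds. That estimate is sharp when $\varrho(m,0)$ is an integer $q$, so that $m-1=q(q-1)$. Indeed, for $q$ jobs that take time 1 on machine 1 and time $q$ elsewhere, the maximum in (4) is 1 and $C^*_{\max}=q$.

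For two machines, the best cut is located by the linear programming relaxation. For large $m$, its dual multipliers can be poor weights, as a perturbation of Potts's example shows. Let $\delta>0$. Job 1 takes time 1 on machine 1 and time $m-1$ elsewhere. Jobs $2,\dots,m$ take time $(1+\delta)/(m-1)$ on machine 1 and time $1+2\delta$ elsewhere. Then $C^*_{\max}\le1+2\delta$.

The optimal multipliers maximize $\sum_j\min_i w_ip_{ij}$ over $w\in\Delta$. If job 1 prefers machine 1, then $w_1\le1/2$, and this sum is at most $1+\delta/2$. Taking $w_1=(1+2\delta)/(2+3\delta)$, with the other weights equal, gives the larger value $2(1+\delta)^2/(2+3\delta)$. Thus every ratio schedule for the optimal multipliers has makespan at least $m-1$.

## 3. Analysis for $k$ exceptions in total

The proof of Theorem 1 may use $km$ exceptions. We now obtain nearly the same guarantee with $k$, by letting the set of fixed jobs vary with the weights.

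**Theorem 2.** *Let $m\ge2$, $k\ge0$ and $h=\min\{k,m-1\}$, and let $U>1$ satisfy*

$$(U-1)\big((k+1)U-h\big)=m-1.$$

*Then*

$$C^{{\rm T}k}_{\max}/C^*_{\max}\le U\le1+\min\{\mu,\sqrt\mu\}<\varrho(m,k)+\tfrac12 .$$

*No bound smaller than $\varrho(m,k)$ is valid.*

**Proof.** The last assertion follows from Theorem 1, since $C^{{\rm T}k}_{\max}\ge C^{{\rm M}k}_{\max}$.

For the upper bound, it suffices to consider generic data for which some schedule $\tau$ has makespan at most 1, and to show that $Z=C^{{\rm T}k}_{\max}$ is at most $U$. We may suppose that $Z>1$, and hence that $n\ge K=k+1$. Choose $\lambda>1$ so that $\ln\lambda$ and the numbers $\ln p_{ij}$ are linearly independent over the rationals. Such values of $\lambda$ exist arbitrarily close to 1.

For positive weights $w$, put $c_j=w_{\tau(j)}p_{\tau(j)j}$. Let $\theta$ be $\lambda$ times the $K$th largest of $c_1,\dots,c_n$. Call a schedule *admissible* for $w$ if every job $j$ satisfies at least one of the following conditions:

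(a) $c_j\ge\theta$, and $j$ is on machine $\tau(j)$;

(b) $c_j\le\theta$, and $j$ is on a machine that it prefers.

Admissible schedules exist for every $w$. At most $k$ jobs have $c_j\ge\theta$, so every admissible schedule has makespan at least $Z$.

Let $A_i$ be the closure of the set of interior points $s\in\Delta$ for which some schedule, admissible for the weights $1/s_1,\dots,1/s_m$, has $L_i\ge Z$. These sets cover $\Delta$. In such a schedule, machine $i$ holds a job $j$ with $\tau(j)\ne i$, because $Z>1$. That job prefers $i$, so $s_i\ge p_{\min}/(mp_{\max})$, where $p_{\min}$ and $p_{\max}$ are the extreme processing times. Thus $s_i>0$ throughout $A_i$.

The KKM lemma gives a common point $s$ in the interior of $\Delta$. Fix $w_i=1/s_i$. There are finitely many schedules, and the admissibility of each is a closed condition on positive weights. Hence, for each $i$, there is a schedule $\sigma_i$ that is admissible for this $w$ and gives machine $i$ a load of at least $Z$.

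We next choose the roots of $F$. Let $j_0$ be a job with $c_{j_0}=\theta/\lambda$, and let $G=\{j:c_j=\theta\}$. We claim that the machines $\tau(j)$, for $j\in G\cup\{j_0\}$, lie in different components. Suppose that $\tau(j)$ and $\tau(j')$ lie in the same component, for two distinct jobs $j,j'$ of this set. Then $w_{\tau(j)}/w_{\tau(j')}$ is a product, possibly empty, of quotients of the form $p_{il}/p_{i'l}$. Also $c_j/c_{j'}\in\{1,\lambda,1/\lambda\}$. Taking logarithms gives an integer relation in which the coefficients of $\ln p_{1j},\dots,\ln p_{mj}$ add up to 1. This contradicts independence and proves the claim.

Take these machines as roots, root the other components arbitrarily, and put $r=\tau(j_0)$. Define a schedule $\sigma$ by assigning job $j$ to $\tau(j)$ if $c_j>\theta$, and to its parent otherwise. From now on, $L_i$ denotes the load in $\sigma$.

Suppose that $\sigma_i$ puts job $j$ on machine $i$ but $\sigma$ does not. Then $c_j\le\theta$, and there are two possibilities. Either $i$ is not a root and $j$ is its parent, or $j\in G$ and $i$ is the root $\tau(j)\ne r$. So there is at most one such job for each $i$, and there is none for $i=r$. In both cases $w_ip_{ij}\le c_j\le\theta$. Therefore

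$$w_rL_r\ge w_rZ,\qquad w_iL_i\ge w_iZ-\theta\quad(i\ne r).\tag{5}$$

As in (2), it follows that

$$w_iL_i\ge w_i-\theta/Z\qquad(i\ne r).\tag{6}$$

No job has a larger weighted processing time in $\sigma$ than in $\tau$, so

$$\sum_i w_iL_i\le\sum_j c_j\le\sum_i w_i.\tag{7}$$

Choose $K$ jobs with $c_j\ge\theta/\lambda$, one of which is $j_0$. Let $I$ be the set of their machines in $\tau$, and put $g=|I|$. Then $r\in I$ and $g\le h+1$. Since the loads of $\tau$ are at most 1, we have $\sum_{i\in I}w_i\ge K\theta/\lambda$. In (7), use (5) for $i\in I$ and (6) for $i\notin I$. After division by $\theta$, this yields

$$\frac{K(Z-1)}\lambda\le g-1+\frac{m-g}Z\le h+\frac{m-1-h}Z.$$

Letting $\lambda\to1$ gives $(Z-1)(KZ-h)\le m-1$. The left-hand side increases for $Z\ge1$, so $Z\le U$.

Finally, the equation for $U$ gives $K(U-1)^2\le m-1$, and also $K(U-1)=h+(m-1-h)/U\le m-1$. Hence $U-1\le\min\{\mu,\sqrt\mu\}$. Since $\varrho(m,k)>\frac12+\sqrt\mu$, the proof is complete. □

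The theorem determines the number of exceptions needed for a given accuracy to within a factor of 2, apart from rounding.

**Corollary.** *For $R>1$, let $\kappa$ be the least $k$ such that $C^{{\rm T}k}_{\max}/C^*_{\max}\le R$ for all problems with $m$ machines. Then*

$$\frac{m-1}{R(R-1)}\le\kappa+1\le\left\lceil\frac{m-1}{\max\{R-1,(R-1)^2\}}\right\rceil.$$

Before rounding, the two sides differ by the factor $\min\{R,R/(R-1)\}$, which tends to 1 both as $R\to1$ and as $R\to\infty$.

In particular, a ratio of 2 cannot be guaranteed with fewer than $(m-3)/2$ exceptions. Thus the number of jobs that LPE sets aside is of the right order, however the weights and the jobs are selected. With a suitable selection, Theorem 2 shows that $m-3$ exceptions give the ratio 2 when $m\ge3$, and that $m-1$ exceptions give $2-1/m$.

## 4. Analysis for $m=2$

In this section we write $a_j=p_{1j}$, $b_j=p_{2j}$ and $q_j=a_j/b_j$. For a set $S$ of jobs, $a(S)$ and $b(S)$ are the corresponding totals. For the analysis, number the jobs so that $q_1\le\dots\le q_n$, with ties broken by the original indices. *Cut* $t$, where $0\le t\le n$, puts jobs $1,\dots,t$ on machine 1 and the rest on machine 2. Every cut is a ratio schedule.

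Heuristic ${\rm H}_k$ selects the $2k+2$ jobs with the largest values of $a_jb_j/(a_j+b_j)$, or all the jobs if there are fewer. For each way of fixing at most $k$ of these on machines, it finds the best cut of the remaining jobs. It returns the best schedule found.

As the cut advances, one load rises and the other falls. The best cut is therefore next to the point where the loads cross, and repeated median finding locates it in $O(n)$ time without sorting, as in [13]. For fixed $k$, the heuristic takes $O(n)$ time.

**Theorem 3.** *For $m=2$ and $k\ge0$,*

$$\frac{C^{{\rm T}k}_{\max}}{C^*_{\max}}\le\frac{C^{{\rm H}_k}_{\max}}{C^*_{\max}}\le\frac{1+\sqrt{1+4/(k+1)}}2,$$

*and this bound is the best possible for both quotients.*

**Proof.** The first inequality is clear, and sharpness follows from Theorem 2. For the second inequality, scale so that $C^*_{\max}=1$, and let $\tau$ be an optimal schedule. Put $K=k+1$ and $\varepsilon=\varrho(2,k)-1$. Then

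$$K\varepsilon(1+\varepsilon)=1,\qquad \frac1\varepsilon=K+\frac1{1+\varepsilon}<K+1.\tag{8}$$

Call job $j$ *long* if $a_jb_j/(a_j+b_j)>\varepsilon$. A long job satisfies

$$a_j>\varepsilon(1+q_j),\qquad b_j>\varepsilon(1+1/q_j).\tag{9}$$

By (8) and (9), each machine has at most $K$ long jobs in $\tau$. So the heuristic selects all the long jobs.

For a set $E$ of long jobs, let $S(t,E)$ be the schedule that follows $\tau$ on $E$ and follows cut $t$ elsewhere. Call it *good* if its makespan is at most $1+\varepsilon$. It is enough to find a good schedule with $|E|\le k$.

We first show that a good schedule exists. Let $E$ consist of all the long jobs. In $S(0,E)$ we have $L_1\le1$, so there is a largest $t$ for which $S(t,E)$ has $L_1\le1+\varepsilon$. If $t=n$, then $L_2\le1$. Otherwise, job $j=t+1$ is not long, and $L_1+a_j>1+\varepsilon$. For the weights $(b_j,a_j)$, every job outside $E$ is on a machine that it prefers. Comparison with $\tau$ gives $b_jL_1+a_jL_2\le a_j+b_j$. Hence

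$$a_jL_2<a_j+a_jb_j-\varepsilon b_j\le(1+\varepsilon)a_j,$$

and $S(t,E)$ is good.

Now choose a good schedule $S(t,E)$ with $|E|$ as small as possible, and suppose that $|E|\ge K$. By minimality, every job of $E$ is placed contrary to the cut. Thus $E=X\cup Y$, where the jobs of $X$ have $j>t$ and $\tau(j)=1$, and the jobs of $Y$ have $j\le t$ and $\tau(j)=2$. Put $k_1=|X|$ and $k_2=|Y|$.

If $X\ne\emptyset$, let $u=\min X$ and $\alpha=q_u$. Passing to $S(u,E\setminus\{u\})$ only moves jobs from machine 2 to machine 1. The new schedule is not good, so it has $L_1>1+\varepsilon$. Its jobs on machine 1 with $\tau(j)=1$ contribute at most 1 to this load. The others lie outside $Y$ and have $q_j\le\alpha$, so they contribute at most $\alpha(1-b(Y))$. Using also (9), we obtain

$$b(Y)+\varepsilon/\alpha<1,\qquad a(X)>k_1\varepsilon(1+\alpha).\tag{10}$$

If $Y\ne\emptyset$, let $v=\max Y$ and $\beta=q_v$. The same argument for $S(v-1,E\setminus\{v\})$ gives

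$$a(X)+\varepsilon\beta<1,\qquad b(Y)>k_2\varepsilon(1+1/\beta).\tag{11}$$

If $Y=\emptyset$, then (10) gives $\alpha>\varepsilon$ and hence $a(X)>K\varepsilon(1+\varepsilon)=1$, which is impossible. The case $X=\emptyset$ is symmetric. So $k_1,k_2\ge1$ and $\alpha\ge\beta$.

By (8), we have $1/\varepsilon<k_1+k_2+1$. Combining this with (10) and (11) gives

$$k_1\alpha+\beta<k_2+1,\qquad k_2/\beta+1/\alpha<k_1+1.$$

Multiplying these inequalities and cancelling $k_1+k_2$ yields

$$k_1k_2\,\frac\alpha\beta+\frac\beta\alpha<k_1k_2+1.$$

This is a contradiction, because $k_1k_2z+1/z$ is nondecreasing for $z\ge1$. □

For $k=1$, the heuristic finds at most nine cuts and has ratio $(1+\sqrt3)/2\approx1.366$, compared with $3/2$ for Potts's modified heuristic. Linear time approximation schemes of a different kind are known for fixed $m$ [6]. Theorem 3 shows that ${\rm H}_k$ has the best worst-case ratio among all methods that fix $k$ jobs and cut the remaining list, whatever their running time.

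## 5. Computation of the weights

We return to general $m$ and to schedules without exceptions. On identical machines every schedule is a ratio schedule, so finding the best one is NP-hard [7]. We show that this difficulty is caused only by ties. Call the data *nondegenerate* if no cycle has sum zero in $(\ln p_{ij})$. For $m=2$, this says that the ratios are distinct.

In a *mean-payoff game*, two players, Min and Max, move a token along the arcs of a finite directed graph without sinks. The arcs carry integer rewards, the owner of the current vertex chooses the move, and the payoff to Max is the long-run average reward. We use the following recent result: *the values of all vertices, and positional strategies that are optimal from every vertex, can be computed in deterministic polynomial time.* This is proved by Comin [3, Theorem 1], who refines an algorithm due to OpenAI. The connection between these games and systems of min-max inequalities is well known [11].

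**Theorem 4.** *For integer processing times, with $m$ part of the input, a ratio schedule of makespan at most $\frac12(1+\sqrt{4m-3})\,C^*_{\max}$ can be found in polynomial time. If the data are nondegenerate, a ratio schedule of least makespan can be found in polynomial time.*

**Proof.** We begin by breaking ties. Let $P=\max p_{ij}$ and $\eta=P^{-m}/4$. A nonzero cycle sum in $(\ln p_{ij})$ has absolute value at least $\ln(1+P^{-m})\ge2\eta$. Add the amounts $\eta2^{-1},\dots,\eta2^{-mn}$ to the $mn$ entries, one to each. This changes every cycle sum by an amount whose absolute value lies between $\eta2^{-mn}$ and $\eta$. Round the entries to dyadic rationals with error at most $\eta2^{-mn}/(4m)$, and clear denominators.

In polynomial time we have obtained an integer matrix $e$ with no zero cycle sum. Each cycle sum in $e$ has the same sign as in $(\ln p_{ij})$ whenever the latter is nonzero.

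Call a schedule an *$e$-schedule* if, for some $x\in\mathbb R^m$, every job is on a machine that minimizes $x_i+e_{ij}$. By Lemma 1, the vector $x$ can be chosen so that all these minimizers are unique. The same lemma shows that every $e$-schedule is a ratio schedule, and that the converse holds for nondegenerate data.

For all small $\delta>0$, the $e$-schedules are exactly the ratio schedules for the processing times $p_{ij}\exp(\delta e_{ij})$, since the cycle sums have the same signs. Applying Theorem 1 to these times and letting $\delta\to0$ shows that the best $e$-schedule has makespan at most $\varrho(m,0)C^*_{\max}$. It therefore suffices to find the best $e$-schedule.

We use binary search on an integer deadline $T\ge0$. Putting all jobs on one machine gives an $e$-schedule, so we may assume that $T<\sum_j p_{ij}$ for each $i$. Define

$$y_{ij}(x)=\min_{l\ne i}\,(x_l+e_{lj}-e_{ij}).$$

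Machine $i$ is a minimizer for job $j$ exactly when $y_{ij}(x)\ge x_i$. Hence an $e$-schedule meets the deadline if and only if some $x$ satisfies

$$\sum_{j:\ y_{ij}(x)\ge x_i}p_{ij}\le T\qquad(i=1,\dots,m).\tag{12}$$

The condition $\sum_j p_{ij}z_j>T$, for $z\in\{0,1\}^n$, is computed by a polynomial-size circuit of AND and OR gates (see Beimel and Weinreb [1]). It can be constructed as follows. Take the least $d$ with $2^d>\max\{P,T\}$, and add $2^d-1-T$ and the numbers $p_{ij}z_j$ column by column in binary. The condition holds exactly when there is a carry out of the $d$th column. Each carry is at most $n+1$, and we store it in unary. The outgoing carry is at least $c$ exactly when at least $2c$ of the column bits and incoming carry bits equal 1. Such a counting condition has an AND/OR circuit of quadratic size. Constant inputs can be eliminated, since the function is not constant.

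In this circuit, replace AND by min, OR by max, and $z_j$ by $y_{ij}(x)$. Let $\Phi_i(x)$ be the output. By induction over the gates, $\Phi_i(x)\ge x_i$ exactly when the $i$th inequality of (12) fails. Thus (12) is equivalent to

$$\Phi_i(x)<x_i\qquad(i=1,\dots,m).\tag{13}$$

Form a game with a vertex for each machine, each gate and each input $y_{ij}$. Machine $i$ has an arc to the output of its circuit, and each gate has arcs to its arguments. These arcs have reward zero. Input $y_{ij}$ has an arc of reward $e_{lj}-e_{ij}$ to each machine $l\ne i$. Max owns the max gates, and Min owns all other vertices.

A positional strategy for Min selects one argument of every minimum. This cannot decrease any $\Phi_i(x)$, and for given $x$ some selection leaves them all unchanged. After the selection, (13) is a system of strict difference constraints. It is solvable exactly when every remaining cycle of the game has negative reward.

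Hence (13) is solvable if and only if every vertex has negative value. In that case, an optimal strategy for Min and a shortest path computation give $x$, and so give the schedule. □

## 6. Concluding remarks

The golden ratio in Potts's analysis is the case $m=2$, $k=0$ of the equation $(k+1)\varrho(\varrho-1)=m-1$. This equation gives the exact worst-case ratio for all $m$ and $k$ when exceptions are counted on each machine. When they are counted in total, we have proved that it is exact for $k=0$ and for $m=2$. For $m\ge3$ and $k\ge1$, the exact value remains open within the interval $[\varrho(m,k),U]$ of Theorem 2. The first unsettled case is $m=3$, $k=1$, where the value lies between $(1+\sqrt5)/2$ and $(3+\sqrt{17})/4$.

For $k\ge1$, Theorems 1 and 2 are existence results, since their proofs choose the exceptions from an optimal schedule. The algorithm of Theorem 4 is polynomial but is not intended for practical use. It would be useful to have a simple method for finding weights that attain the bound (4).
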